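# How Much the Convex Hull Heuristic Can Save on Random Points in a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Galkovsky, Gärtner and Rublev proposed to speed up the Matoušek–Sharir–Welzl algorithm by skipping dominated constraints, such as points in the convex hull of the current basis. They asked how the gain on random input depends on the combinatorial dimension $\delta$. We study the convex hull test for nondegenerate convex bounding problems, counting violation tests as the number of points tends to infinity. The points are uniform in a ball of fixed dimension $d$, except for a fraction $\varepsilon\ge0$ that is uniform on its boundary.

If $\varepsilon>0$, or if the problem has a regularity property shared by smallest enclosing balls and ellipsoids, the gain is $O(\delta^{4/(d-1)})$. We construct problems that attain this bound when $\varepsilon$ is zero or sufficiently small. Under the same assumptions, deleting skipped points permanently raises the best possible gain to $2^{\delta\min(1,\,2/(d-1))}$, up to factors polynomial in $\delta$. Without the assumptions the polynomial bound fails: for uniform points in a disk, we construct a problem on which the original heuristic gains $2^{\Omega(\delta)}$.

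## 1 Introduction

The randomized algorithm of Matoušek, Sharir and Welzl [10], called MSW below, solves an LP-type problem with $n$ constraints and combinatorial dimension $\delta$ using an expected number of $O(2^\delta n)$ violation tests. For smallest enclosing ellipses, it goes through the points in random order and maintains a *basis* of at most five points that determine the current ellipse. A point outside this ellipse triggers a recursive call on the points seen so far.

Galkovsky, Gärtner and Rublev [5] added the *domination heuristic*. For convex bounding volumes, it skips a point that lies in the convex hull of the current basis and withholds it from the recursive calls. They proved that the $O(2^\delta n)$ bound survives. Their experiments suggested that the heuristic works best when $\delta$ is large and the domination test is cheap. They left open the problem of relating $\delta$ to its effectiveness on random input.

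The closest earlier theory concerns a single round of filtering. The throw-away step of Akl and Toussaint [1] discards the points inside a polygon spanned by a few extreme points. It was analyzed for random points in a rectangle by Devroye and Toussaint [3] and by Golin and Sedgewick [7]. Inside a recursion, however, a point meets many polygons, and removing points can change which calls are made. We know of no previous analysis of the resulting gain on random input.

In this paper, the points are uniform in the $d$-dimensional ball, except that each lies on the boundary sphere with probability $\varepsilon$. This parameter plays the role of the fraction of hull vertices in the benchmarks of [5]. The *gain* is the factor by which the expected number of violation tests drops, for $n\to\infty$.

We consider nondegenerate bounding problems and assume that $\varepsilon>0$ or that the problem is *snug* (Definition 2.1). Under these assumptions we determine the best possible gain of the original heuristic up to a constant factor. We also determine it, up to polynomial factors, for a variant that deletes a skipped point from all calls in progress. Put
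$$\beta=\frac2{d-1},\qquad \beta'=\min(1,\beta).$$

| | gain for every such problem | gain for one snug problem |
|---|---|---|
| heuristic of [5] | $O\big(1/(\varepsilon+\delta^{-2\beta})\big)$ | $\Omega\big(1/(\varepsilon+\delta^{-2\beta})\big)$ |
| permanent deletion | $O\big(\delta^2/(\varepsilon+2^{-\beta'\delta})\big)$ | $\Omega\big(1/(\varepsilon+\delta^3\,2^{-\beta'\delta})\big)$ |

Table 1: The bounds of Theorems 3.1 and 4.1. Constants depend only on $d$.

For snug problems and uniform points in a disk, the best gain of the original heuristic is thus $\Theta(\delta^4)$. For snug problems and uniform points, permanent deletion can reduce $2^\delta$ tests per point to polynomially many if and only if $d\le3$. For ellipsoids of uniform points, the gain of the original heuristic tends to $1$ as $d$, and with it $\delta$, grows.

The exponent has a simple source. A point that reaches a violation test has escaped at most $\delta+1$ bases on its way down the recursion. The convex hull of their $O(\delta^2)$ points misses an $\Omega(\delta^{-2\beta})$ fraction of the ball. The work lies in showing that the heuristic does not change the relevant calls, and in finding a problem that puts all these points to good use.

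Section 2 sets up the model, Section 3 proves the limits, and Section 4 gives the matching examples. Section 5 shows that the assumption cannot be dropped: with $\varepsilon=0$, a planar problem that is not snug allows an exponential gain. The examples are built for these purposes and are not practical bounding volumes.

## 2 The Framework

**2.1 Bounding Problems.** Let $\mathbb D$ be the closed unit ball in $\mathbb R^d$, $d\ge2$. The *depth* of $x\in\mathbb D$ is $1-|x|$. Let $\lambda$ and $\sigma$ be the uniform distributions on $\mathbb D$ and on its boundary. The input $H$ consists of $n$ independent points from
$$\mu=(1-\varepsilon)\lambda+\varepsilon\sigma,\qquad 0\le\varepsilon<1.$$

Let $w$ map the finite subsets of $\mathbb D$ to a linearly ordered set. The *violators* of $G$ form the set $V(G)=\{x\in\mathbb D: w(G\cup\{x\})>w(G)\}$, and we assume that violation is a Borel relation. A *basis* of $G$ is a minimal subset with the same value. We call $w$ a *bounding problem* of combinatorial dimension at most $\delta$ if the following hold for all finite $F\subseteq G$:

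- $w(F)\le w(G)$, and equality implies $V(F)=V(G)$ (monotonicity and locality);
- every basis of $G$ has at most $\delta$ points;
- $\mathbb D\setminus V(G)$ is convex.

It follows that $w(G)$ depends only on $\operatorname{conv}G$. The problem is *nondegenerate* if, almost surely, every $G\subseteq H$ has a unique basis $b(G)$. Then $x\in G$ belongs to $b(G)$ exactly if it violates $G\setminus\{x\}$. All problems below are nondegenerate.

**DEFINITION 2.1.** *A bounding problem is* snug *if there is a constant $L$ such that, for every $G$, all violators of $G$ have depth at most $L\,\lambda(V(G))$.*

Smallest enclosing balls and ellipsoids are bounding problems with $\delta=d+1$ and $\delta=d(d+3)/2$, respectively [11]. Here ellipsoids are taken within the affine hull and compared first by dimension.

**LEMMA 2.1.** *For $\varepsilon=0$, these two problems are nondegenerate and snug.*

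*Proof.* If a set has two bases, a point of one lies on the boundary of the body determined by the other without belonging to that other basis. This has probability zero.

The enclosing body $E$ of $G$ has at most the volume of $\mathbb D$, so the symmetric difference of $E$ and $\mathbb D$ has volume $O(\lambda(V(G)))$. We only need to consider small values of this volume. Then $E=z+(I+A)\mathbb D$ with $A$ symmetric and $\eta=\|(z,A)\|$ small. The radial function of $E$ is $1+\langle z,u\rangle+\langle Au,u\rangle+O(\eta^2)$. Hence violators have depth $O(\eta)$. By equivalence of norms in finite dimension, the symmetric difference has volume $\Omega(\eta)$. ∎

**2.2 The Algorithms.** We compare three versions of the following procedure, each started with $(H,\emptyset)$.

ALGORITHM 2.1. MSW with an optional convex hull test

```
MSW(G, B)
    F ← B
    foreach h ∈ G \ B in random order do
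(*)     if h ∈ conv B then skip h and go to the next point
        F ← F ∪ {h}
        if h violates B then B ← MSW(F, b(B ∪ {h}))
    return B
```

Plain MSW omits line (\*). The version $\mathrm{MSW_D}$ includes it and is Algorithm 3.3 of [5] with the convex hull test. The version $\mathrm{MSW_P}$ also deletes a skipped point from the sets $F$ of all calls in progress.

Let $c(n)$, $c_D(n)$ and $c_P(n)$ be their expected numbers of violation tests, divided by $n$. The term $o(1)$ refers to $n\to\infty$ for a fixed problem. Other hidden constants depend only on $d$, unless we say otherwise.

A violator $h$ is the *trigger* of the call it causes. The *name* of a call is the chain of triggers leading to it, with points identified by their indices. For each sequence $s$ and point $q$, draw an independent uniform *label* $U_s(q)\in[0,1]$. The call named $s$ processes its points by increasing $U_s$. All three versions use the same labels. We write $B^0$ for the initial basis of a call.

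**LEMMA 2.2.** *In each version:*

*(a) After a call has processed a set $X$, its basis is $b(B^0\cup X)$. The last point of $X$ was a trigger exactly if it belongs to this basis.*

*(b) A trigger belongs to every basis in the call it causes and in all descendants of that call. Names have length at most $\delta$.*

*(c) There are at most $(n+1)^\delta$ calls, and at most $(\delta+1)\log^{2\delta}n$ except with probability $n^{-\omega(1)}$.*

*Proof.* A skipped point lies in the convex hull of a basis contained in the set $F$ of every call in progress. So $\operatorname{conv}F=\operatorname{conv}(B^0\cup X)$ throughout. A violator is never skipped, and (a) follows by induction.

If $h$ triggers a call on $F$, all bases within that call are subsets of $F$ of value greater than $w(F\setminus\{h\})$. They therefore contain $h$. In particular, $h$ is not processed again in that call, so the triggers of a chain are distinct members of one basis. This gives (b).

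For (c), expose the order of a call backwards. The $r$-th point is a trigger with conditional probability at most $\delta/r$. The number $Y$ of triggers thus satisfies $\mathbf E\,2^Y\le\prod_{r\le n}(1+\delta/r)\le(n+1)^\delta$. Apply Markov's inequality to the event $Y>\log^2n$ and sum over all names. ∎

**2.3 The Probe.** Fix a point $p$ of $H$, the *probe*, and run the algorithm on $H\setminus\{p\}$. The probe *visits* the top-level call. It visits a subcall $sh$ of a visited call $s$ if $U_s(p)<U_s(h)$. In a visited call it *sees* the basis that is current when its label comes up.

Unless stated otherwise, the algorithm is plain MSW. Number the visited calls $t=1,\dots,T$ chronologically, and let $B_t$ be the basis seen in call $t$. Write $t'\preceq t$ if $t'$ is $t$ or an ancestor of $t$. None of this depends on the position of $p$.

In a visited call with input $(G,B^0)$, let $X_q$ consist of $B^0$ and the points of $G$ whose label is at most that of $q$. The following identity is a relative of the sampling lemma [6].

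**LEMMA 2.3.** *In MSW or $\mathrm{MSW_D}$, given the input of a visited call and any function $\varphi\ge0$,*
$$\mathbf E\sum_{h\text{ triggers a visited subcall}}\varphi(X_h,h)\;=\;\mathbf E\sum_{h\in b(X_p)\setminus B^0}\varphi(X_p,h).$$
*The number of visited subcalls has second moment $O(\delta^2)$.*

*Proof.* Let $N=|G\setminus B^0|$, and let $X^r$ be $B^0$ together with the first $r$ points. The probe precedes the $r$-th point with probability $r/(N+1)$, independently of the order of the other points. Given $X^r$, each of the $r$ points is last with probability $1/r$. The probe has exactly $r$ predecessors with probability $1/(N+1)$. So both sides equal
$$\frac1{N+1}\sum_r\mathbf E\sum_{h\in b(X^r)\setminus B^0}\varphi(X^r,h).$$
When the order is exposed backwards, a trigger is always at most $\delta$ times as likely to come next as the probe. The number of visited subcalls is therefore dominated by a geometric variable of mean $\delta$. ∎

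**LEMMA 2.4.** *With $a=2^{-\delta-2}$, we have $\mathbf E(1+a)^T\le3/2$. Hence $\mathbf ET^2=O(4^\delta)$, and $\mathbf E\min(T,\tau)\ge\mathbf ET/2$ for $\tau=(\delta+5)2^{\delta+2}$.*

*Proof.* The *hidden dimension* of $(G,B)$ is $\delta$ minus the number of $h\in B$ with $w(G\setminus\{h\})<w(B)$. We use two facts from [10], also proved in [5, Section 3.4]. If $(G,B)$ has hidden dimension at most $k$, so has $(G\setminus\{h\},B)$ for $h\notin B$. Moreover, at most $k$ points trigger a call when they come last, and they can be ordered so that the $i$-th triggers a call of hidden dimension at most $k-i$.

Let $y_0=a$, $y_{k+1}=2y_k/(1-y_k)$ and $\Phi_k=1/(1-y_k)$. The quantity $1/y_k+1$ is halved in each step, so $y_k\le1/3$ for $k\le\delta$. Since $\Phi_j-1\le y_{j+1}-y_j$, the sum $S_k=\sum_{j<k}(\Phi_j-1)$ is at most $y_k-a$. Therefore $1+a\le\Phi_k(1-S_k)$.

We claim that $\mathbf E(1+a)^T\le\Phi_k$ when the algorithm starts from hidden dimension at most $k$. Induct on $k$ and then on $N=|G\setminus B|$. If the probe comes last, $T=1$. If $h$ comes last, $T$ is the count for $(G\setminus\{h\},B)$ plus the independent count for the call triggered by $h$, if any. Thus
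$$\mathbf E(1+a)^T\le\frac{1+a+\Phi_k(N+S_k)}{N+1}\le\Phi_k.$$
It follows that $\Pr[T>x]\le\frac32\,2^{-ax}$. Integration gives the second moment and $\mathbf E\max(T-\tau,0)\le\frac12\le\mathbf ET/2$. ∎

## 3 Limits of the Heuristic

**3.1 Inscribed Polytopes.** If $x\in\operatorname{conv}Q$ for a finite $Q\subseteq\mathbb D$, some $q\in Q$ satisfies $\langle x,q\rangle\ge|x|^2$. For this $q$,
$$|q|\ge|x|,\qquad |x-q|^2\le2(1-|x|).\tag{3.1}$$
The points of depth at most $\eta$ within distance $\sqrt{2\eta}$ of a given point have $\lambda$-measure $O(\eta^{(d+1)/2})$. These observations give two known bounds [4, 8].

**LEMMA 3.1.** *The convex hull of $m$ points of $\mathbb D$ misses $\lambda$-measure $\Omega(m^{-\beta})$. It also misses at least $1-m2^{-d}$.*

*Proof.* The shell of depth at most $\eta$ has measure at least $\eta$, of which $O(m\eta^{(d+1)/2})$ is covered. Take for $\eta$ a small multiple of $m^{-\beta}$. For the second bound, $\langle x,q\rangle\ge|x|^2$ describes a ball of radius at most $1/2$. ∎

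**3.2 Comparing the Runs.** In this subsection, constants may depend on the problem and on $\varepsilon$. *Almost always* means with probability $1-n^{-\Omega(1)}$. By Lemma 2.2(c), the complement of such an event contributes $o(1)$ to the expected number of calls, and hence to the expected number of tests of $p$.

Fix a small $\gamma>0$ and put $\rho=n^{2\gamma-1}$. A basis $B$ is *light* if $\mu(V(B))\le\rho$.

Let $s=(h_1,\dots,h_j)$ be a sequence of at most $\delta+1$ distinct points, and let $s_i$ be its prefix of length $i$. Let $S(s)$ be the set of other points $q$ with $U_{s_{i-1}}(q)<U_{s_{i-1}}(h_i)$ for all $i$. Given the labels of the $h_i$, each other point belongs to $S(s)$ independently with probability $\alpha(s)=\prod_iU_{s_{i-1}}(h_i)$. We call $s$ *late* if $\alpha(s)\ge n^{-\gamma}$. Prefixes of late sequences are late. In plain MSW, the set $F$ of call $s$ contains $S(sh)$ when the label of $h$ comes up.

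The following holds almost always:
$$\text{if $s$ is late and $F\subseteq H$ omits at most one point of $S(s)$, then $b(F)$ is light.}\tag{3.2}$$
Indeed, fix the points of a basis that is not light and the labels of a late $s$. Each remaining point is a violator in $S(s)$ independently with probability at least $n^{\gamma-1}$. So there are two such violators, except with probability $\exp(-\Omega(n^\gamma))$. There are only polynomially many bases and sequences.

**LEMMA 3.2.** *We have $c(n)=\mathbf ET+o(1)$ and $c_D(n)\le\mathbf ET'+o(1)$, where $T'$ counts the visited calls of $\mathrm{MSW_D}$. In plain MSW, almost always, $sp$ is late for every visited call $s$ and all $B_t$ are light.*

*Proof.* By symmetry, $c(n)$ is the expected number of tests of $p$ in the run on $H$. By symmetry and Lemma 2.2(c), $p$ is almost always never a trigger. It then never enters a basis, so the calls are those of the run on $H\setminus\{p\}$, and $p$ is tested exactly in the visited ones. For $\mathrm{MSW_D}$, it is tested in a subset of the visited calls.

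If $s$ is visited, $\alpha(sp)$ is at least the product of the labels of $p$ in $s$ and its ancestors. Whether a call is visited is independent of the label of $p$ in it. So the probability that some visited call gives $p$ a label below $n^{-\gamma/(\delta+1)}$ is at most $n^{-\gamma/(\delta+1)}\,\mathbf ET$. Now apply (3.2). ∎

**LEMMA 3.3.** *If $\varepsilon>0$ or the problem is snug, then*
$$c_D(n)=\mathbf E\sum_{t=1}^T\mu\Big(\mathbb D\setminus\bigcup_{t'\preceq t}\operatorname{conv}B_{t'}\Big)+o(1),$$
$$c_P(n)=\mathbf E\sum_{t=1}^T\mu\Big(\mathbb D\setminus\bigcup_{t'\le t}\operatorname{conv}B_{t'}\Big)+o(1).$$

*Proof.* Let $K$ be the vertex set of $\operatorname{conv}H$.

*Step 1: almost always, every point of $H$ that violates a light basis in $H$ lies in $K$.* We count light bases by the method of Clarkson and Shor [2]. Let $P_j$ be the probability that $j$ random points form a light basis, and let $r=\lfloor1/\rho\rfloor$. A sample of $r$ points has only one basis, so $\binom rjP_j(1-\rho)^r\le1$. The expected number of light bases in $H$ is therefore $O(n^{2\gamma\delta})$.

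Fix a light basis $B$. We bound the probability that a given other point $x$ lies in $V(B)\setminus K$.

Suppose $\varepsilon>0$. By convexity, each violator lies on the boundary of an open halfspace whose part in $\mathbb D$ consists of violators. For a violator of depth $\eta$, this halfspace has $\sigma$-measure $\Omega(\eta^{1/\beta})$. As $\sigma(V(B))\le\rho/\varepsilon$, all violators have depth $O(\rho^\beta)$. In particular, the origin is not a violator, so $x/|x|$ is a violator whenever $x$ is. Hence $\lambda(V(B))=O(\rho^{1+\beta})$. This bounds the probability, since input points on the sphere belong to $K$.

Suppose instead that $\varepsilon=0$ and the problem is snug. If $x\in V(B)\setminus K$, then (3.1) gives another $q\in H$ such that $x$ and $q$ have depth at most $L\rho$ and distance at most $\sqrt{2L\rho}$. The probability of this is $O(\rho^{3/2})$ for $q\in B$, and $O(\rho\cdot n\rho^{3/2})$ for $q\notin B$.

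In both cases the expected number of offending pairs $(B,x)$ is $O(n^{2\gamma(\delta+2)}\rho^{\min(\beta,1/2)})$. This is $n^{-\Omega(1)}$ for small $\gamma$.

*Step 2: late calls agree.* Assume (3.2) and the conclusion of Step 1. If $F\supseteq S(s)$ for a late $s$, each $x\in b(F)$ violates the light basis $b(F\setminus\{x\})$. Thus $b(F)\subseteq K$.

Compare the runs on $H$ of MSW and of either variant, marking the variant's sets by primes. We claim that a call with a late name occurs in both runs or in neither. If it occurs, we claim that the initial bases agree and that $G\cap K\subseteq G'\subseteq G$.

This holds at the top level. Suppose it holds for a call $s$, and let $sh$ be late. Let $F$ and $F'$ consist of $B^0$ and the predecessors of $h$ in $G$ and $G'$, respectively. Then
$$b(F)\subseteq F\cap K\subseteq F'\subseteq F.$$
By Lemma 2.2(a), both runs hold the same light basis when the label of $h$ comes up. If $h$ violates it, then $h\in K$, so $h$ belongs to both $G$ and $G'$ or to neither. Thus both runs make the call $sh$ with the same initial basis, or neither does. The inclusions persist because points of $K$ are never skipped.

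*Step 3: following $p$.* Almost always, $p$ is never a trigger in MSW and $sp$ is late for every visited $s$. By Step 2, a variant that processes $p$ in the visited call $t$ compares it with $B_t$, which it does not violate. The subcalls that could then receive $p$ have late names, so they are exactly the visited ones.

Hence $\mathrm{MSW_D}$ tests $p$ for violation in call $t$ exactly if $p\notin\operatorname{conv}B_{t'}$ for all $t'\preceq t$. For $\mathrm{MSW_P}$, the condition ranges over all $t'\le t$. There are no other tests of $p$. Integrating over the position of $p$ gives the formulas. ∎

**3.3 The Bounds.** We can now combine these lemmas.

**THEOREM 3.1.** *Consider a nondegenerate bounding problem of combinatorial dimension at most $\delta$. If $\varepsilon>0$ or the problem is snug, then*
$$\limsup_{n\to\infty}\frac{c(n)}{c_D(n)}=O\Big(\frac1{\varepsilon+\delta^{-2\beta}}\Big),\qquad 
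\limsup_{n\to\infty}\frac{c(n)}{c_P(n)}=O\Big(\frac{\delta^2}{\varepsilon+2^{-\beta'\delta}}\Big).$$

*Proof.* By Lemma 3.1, the convex hull of $m$ points misses $\mu$-measure $\Omega(\varepsilon+m^{-\beta})$. Each union in the formula for $c_D$ involves at most $\delta(\delta+1)$ points. Together with $c(n)=\mathbf ET+o(1)$, this gives the first bound.

The $t$-th term for $c_P$ is $\Omega(\varepsilon+(\delta t)^{-\beta})$. For $d\ge3$, Lemma 2.4 gives
$$\mathbf E\sum_{t\le T}(\delta t)^{-\beta}\ge(\delta\tau)^{-\beta}\,\mathbf ET/2=\Omega(\delta^{-2}2^{-\beta\delta})\,\mathbf ET.$$
For $d=2$, the first term of this sum is already $\delta^{-2}=\Omega(\delta^{-2}2^{-\delta})\,\mathbf ET$. ∎

Lemma 3.3 also gives $c_D(n)\le c(n)+o(1)$. Using the second bound of Lemma 3.1 in the proof above, we see that a large combinatorial dimension alone does not help.

**COROLLARY 3.1.** *For smallest enclosing balls or ellipsoids of uniform points in $\mathbb D$, we have $\limsup_n c(n)/c_D(n)=1+O(d^42^{-d})$ as $d\to\infty$, with an absolute constant.*

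## 4 Matching Examples

In the following problems, an improvement in one position invalidates all less significant positions. Matoušek [9] used this principle for lower bounds on abstract problems. Here we realize it on random points, while controlling where the bases lie.

**4.1 Tree Problems.** For a closed spherical cap $C$ of small radius $r$, let $f(x)=\max_{u\in C}|x+u|$. Its *pile* is
$$R=\{x\in\mathbb D:f(x)>2-r\}.$$
The pile shrinks to the center of $C$ as $r\to0$. Put $\tilde f(x)=f(x)$ for $|x|<1$ and $\tilde f(x)=2$ for $|x|=1$.

Given $\tilde f(x)$, a $\mu$-random point $x$ of $R$ has an atomless distribution. For values below $2$, this follows from the coarea formula, since $|\nabla f|=1$ almost everywhere. A conditional quantile transform therefore gives a Borel function $\xi:R\to[0,1)$ that is uniform and independent of $\tilde f$.

For a large integer $M$, the *color* of $x$ is $\lfloor M\xi(x)\rfloor$. Its *height* is the pair formed by $\tilde f(x)$ and the fractional part of $M\xi(x)$. Heights are almost surely distinct, and the color is uniform and independent of the height. The *key* of $x$ is (height, color), compared lexicographically.

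Removing from $\mathbb D$ a pile, or its points above a given key, leaves a convex set. Indeed, every set between $\{f<\theta\}$ and $\{f\le\theta\}$ is convex by strict convexity of balls, and removing points of the sphere preserves convexity.

A *tree problem* of depth $k$ has a pile $R_v$, of *level* $|v|+1$, for each color sequence $v$ of length less than $k$. The piles are disjoint and congruent. To evaluate $G$, start with the empty sequence $v$ and repeat the following at most $k$ times:

- if $G\cap R_v$ is empty, record a smallest symbol $\bot$ and stop;
- otherwise record the largest key in $G\cap R_v$ and append its color to $v$.

The value $w(G)$ is the recorded list, ordered lexicographically.

Each entry is a maximum over $G$ under a rule determined by the earlier entries. So $w$ is monotone, and a point is a violator exactly if it beats some entry. This gives locality and convexity. Almost surely, the maximizers form the unique basis. We call it *full* if no $\bot$ was recorded.

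The problem is also snug. If an interior point $x$ is a violator in the pile of $C$, so is every $y$ with $y/|y|\in C$ and $|y|>|x|$. Hence $\lambda(V(G))\ge\sigma(C)(1-|x|)$.

In a call triggered at level $i$, the first $i$ entries stay fixed. Levels therefore increase along a chain of triggers, and we call their set the *type* of the call. If the trigger displaces a point of its own color, the initial basis is already optimal and there are no subcalls. Otherwise the initial basis has no point of level greater than $i$.

Now take $k=\delta$. For a threshold $T_0$, call the run *clean* if:

1. $T\le T_0$ and all $B_t$ are full;
2. among the initial, seen and returned bases of the visited calls, distinct points of the same pile have distinct colors.

**LEMMA 4.1.** *There are $T_0$ and $M_0$, depending only on $\delta$, such that $\mathbf E[T\cdot\mathbf 1_{\text{not clean}}]\le8^{-\delta}$ for $M\ge M_0$ and all large $n$.*

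*Proof.* By Lemma 2.4 and the Cauchy–Schwarz inequality, it suffices to make the probability of an unclean run small. That lemma also handles the event $T>T_0$. A basis that is not full is violated by a whole pile, so Lemma 3.2 handles fullness.

For the second condition, reveal all labels, pile memberships and heights, but reveal colors only as needed. After the probe's turn in a visited call, the current basis is the one it saw or the result of a visited subcall. The next trigger is found by comparing heights. To follow the probe, we thus need only the colors in the $3T$ listed bases. Each newly revealed color is uniform. A repetition among the first $3\delta T_0$ has probability at most $(3\delta T_0)^2/M$. ∎

Let $N_I$ count the visited calls of type $I$, and let $\ell$ exceed all levels in $I$. By Lemma 2.3, $\mathbf EN_{I\cup\{\ell\}}$ is the expected number of calls $t$ of type $I$ for which $B_t\setminus B^0$ has a point of level $\ell$. In a clean run, all calls of type $I$ qualify. Thus
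$$\mathbf EN_I-8^{-\delta}\le\mathbf EN_{I\cup\{\ell\}}\le\mathbf EN_I.\tag{4.1}$$
Starting from $N_\emptyset=1$, we get $1-\delta8^{-\delta}\le\mathbf EN_I\le1$ for all $2^\delta$ types.

**4.2 Placing the Piles.** Divide each facet of $[-1,1]^d$ into $2^{j(d-1)}$ equal cubes, and project them radially onto the sphere. This gives $\nu_j=2d\,2^{j(d-1)}$ *cells of order $j$*, each with $g=2^{d-1}$ corners. A cell of order $j$ *covers* the points of its cone that have depth at least $3d\,4^{-j}$.

Let $J$ be the largest integer with $2^{J(d-1)}\le\delta^2$. For large $\delta$ we have $J\le\delta$. A *random cell* has order $j\in\{0,\dots,\delta\}$ with probability $\pi_j$ proportional to
$$(1+j)^{-2}+(1+|J-j|)^{-2},$$
and is uniform among the cells of that order. The normalizing constant is $\Theta(1)$.

Let $\operatorname{miss}(z)$ be the expected $\lambda$-measure left uncovered by $z$ independent random cells. Grouping points by the least order that can cover them gives, for every $j^*\le\delta$,
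$$\operatorname{miss}(z)=O\Big(4^{-j^*}+\sum_{j\le j^*}4^{-j}e^{-z\pi_j/\nu_j}\Big).\tag{4.2}$$
The probabilities are rational. We may therefore choose $M$ arbitrarily large and assign cells to colors so that a uniform color gives a random cell.

Each pile is placed within distance $4^{-\delta}$ of a *target* on the sphere. Distinct centers and a small common radius make the piles disjoint. The first $2d$ levels have the targets $\pm e_1,\dots,\pm e_d$. Working backwards from level $\delta$, divide the other levels into blocks of $g$. The fewer than $g$ leftover levels have arbitrary targets.

If a block consists of the levels $i+1,\dots,i+g$, we call each color sequence $v$ of length $i$ a *selector*. Its cell is the one assigned to its last color. In the subtree of $v$, the $g$ levels of the block have the $g$ corners of this cell as their targets. A basis *passes* $v$ if its first $i$ colors are $v$.

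**LEMMA 4.2.** *If a full basis $B$ passes a selector, $\operatorname{conv}B$ contains all points covered by the selector's cell.*

*Proof.* Let the cell have order $j$. We may assume $3d\,4^{-j}\le1$. Let $Q$ be the convex hull of the targets of $B$. It contains the ball of radius $1/\sqrt d$ about the origin.

Radial projection from the cube does not increase distances, so the corners $q_i$ of the cell satisfy $\langle q_i,q_1\rangle\ge1-2d\,4^{-j}$. If $x=\sum a_iq_i$ with $a_i\ge0$, then $|x|\ge(1-2d\,4^{-j})\sum a_i$. So $Q$ contains the cone up to radius $1-2d\,4^{-j}$. Comparing support functions gives $\operatorname{conv}B\supseteq(1-\sqrt d\,4^{-\delta})Q$. The product of the two factors is at least $1-3d\,4^{-j}$. ∎

**4.3 Complexity Analysis.** We first show that distinct selectors behave like independent random cells. An automorphism of the tree permutes the colors at each node. It acts on the data (pile, height, color) of the input points, preserves their distribution, and does not change the run as a process on indices.

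Condition on the labels and on the orbit of these data. This fixes whether the run is clean and leaves a uniformly random automorphism. In a clean run, the $B_t$ pass at most $\delta T_0$ distinct selectors. Their last colors are now uniform and independent, except that siblings must differ. Their cells are thus within total variation distance $(\delta T_0)^2/M$ of independent random cells. Choose $M$ to make this at most $8^{-\delta}$.

Unclean runs and this error contribute $O(4^{-\delta})$ to the sums in Lemma 3.3. The measure $\varepsilon\sigma$ contributes at most $\varepsilon2^\delta$. It remains to bound the contribution of $\lambda$ in clean runs with independent cells.

**The original heuristic.** By Chernoff's bound, all but $2^\delta e^{-\Omega(\delta)}$ types contain at least $\delta/8$ levels that are at most $\delta/2$. The exceptional types contribute at most one each.

For a call of any other type, consider the ancestors in which those triggers occurred. Each trigger is absent from the basis seen in its own call, but belongs to the bases seen further down the chain. Hence the bases seen in these ancestors differ pairwise within the first $\delta/2$ levels. At the first difference the pile is the same, so the colors differ by cleanliness.

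These bases therefore share no selector of length at least $\delta/2$. Each passes $\Omega(\delta)$ such selectors, giving $z=\Omega(\delta^2)$ in total. For $j\le J$ we have $z\pi_j/\nu_j=\Omega(2^{J-j}/(1+J-j)^2)$. With $j^*=J$, equation (4.2) gives
$$\operatorname{miss}(z)=O(4^{-J})=O(\delta^{-2\beta}).$$
The total contribution is $O(2^\delta\delta^{-2\beta})$.

**Permanent deletion.** Call a visited call *major* if its type has no level above $\delta-g$. The value of the current basis never decreases during the run. The trigger of each major call strictly increases the list of its first $\delta-g$ entries. In a clean run, the bases seen in the first $z$ major calls therefore pass $z$ distinct selectors of length $\delta-g$.

Charge each visited call to its nearest major ancestor, possibly itself. Given the history up to the start of a major call, Lemma 2.3 bounds its expected charge by $2^g$, one for each subset of the last $g$ levels. Taking $j^*=\lceil\delta/(d-1)\rceil$ in (4.2), the contribution is at most
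$$2^g\sum_{z\ge1}\Pr[T\ge z]\operatorname{miss}(z)=O\Big(2^{\delta-2j^*}+\sum_{j\le j^*}(1+j)^2\,2^{j(d-3)}\Big).$$
This is $O(1)$ for $d=2$, $O(\delta^3)$ for $d=3$, and $O(\delta^22^{(1-\beta)\delta})$ for $d\ge4$. We have proved:

**THEOREM 4.1.** *For every $d\ge2$, $0\le\varepsilon<1$ and sufficiently large $\delta$, there is a snug nondegenerate bounding problem of combinatorial dimension $\delta$ such that, for all large $n$,*
$$|c(n)-2^\delta|\le1,\qquad c_D(n)=O\big(2^\delta(\varepsilon+\delta^{-2\beta})\big),\qquad c_P(n)=O\big(2^\delta(\varepsilon+\delta^32^{-\beta'\delta})\big).$$
*For $d=2$ and $\varepsilon=0$, $c_P(n)$ is bounded by an absolute constant.*

## 5 An Exponential Gain in the Disk

So far, the heuristic has saved work by making calls cheaper. Without the assumption of Theorem 3.1, it can also prevent calls from being made. Let $d=2$ and $\varepsilon=0$, and write points as $(x,y)$.

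**5.1 The Problem.** Take two tree problems of depth $k$, with all piles disjoint and contained in $\{y<-1/2\}$. In the first tree, put the level-1 pile in $\{x<-1/2\}$ and the level-2 piles in $\{x>1/2\}$.

Let $Z=\{|x|\le\sqrt{1-y^2}/6\}$, the middle sixth of every horizontal chord. The *scale* of a point is the least integer $j$ with $4^{-j}\le1-y$. Let $u_j^\pm=(\pm\sin2^{-j},\cos2^{-j})$. The value of $G$ is the following list.

1. Record the entries of the first tree. Stop if they end in $\bot$.
2. Record the lexicographically largest $(y,x)$ among the points with $y>1/2$. This is the *top point*. If there is none, record $\bot$ and stop.
3. If the top point lies in $Z$, record the entries of the second tree.
4. Let $j_0$ be the scale of the top point. For each $j\ge3$ with $j_0-4k\le j\le j_0$, record the maxima of $\langle u_j^\pm,\cdot\rangle$ over $G$. These are the *side entries*. If the top point has $y=1$, there are none.

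As in Section 4.1, this is a nondegenerate bounding problem, of combinatorial dimension at most $\delta=10k+3$. A pile point never determines a side entry, because the top point beats it.

The level of a trigger is the first entry that it changes. Levels increase along chains, and a call triggered by a side entry has no subcalls. A call triggered at a level less than $k$ of the first tree either has no subcalls or starts with points of that tree only.

**5.2 Complexity Analysis.**

**LEMMA 5.1.** *For large $k$, and sufficiently large $M$ and $n$, we have $c(n)=\Omega(4^k)$.*

*Proof.* Lemma 4.1 holds with the same proof, if we reveal the points outside the piles at the start. For types $I\subseteq\{1,\dots,k-1\}$ in the first tree, (4.1) again gives $\mathbf EN_I\ge1-\delta8^{-\delta}$.

Consider the visited calls of type $I$ in whose chain no trigger displaced a point of its own color. In a clean run, these are all visited calls of type $I$. Whether $s$ names such a call depends only on the labels and on the points in the first tree. The other points preceding the probe in that call are exactly the points of $S(sp)$ outside that tree.

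Condition also on all $y$-coordinates. If there is a predecessor with $y>1/2$, the highest one is uniform on its chord, so it lies in $Z$ with probability $1/6$. Lemma 2.3 now gives
$$\mathbf EN_{I\cup\{\ell\}}\ge\tfrac16\mathbf EN_I-2\cdot8^{-\delta}$$
for each level $\ell$ of the second tree. Below such a call the top point is fixed, so (4.1) applies to further levels of the second tree. Thus $2^{k-1}(2^k-1)$ types each have expected count at least $1/7$. ∎

**LEMMA 5.2.** *For large $n$, we have $c_D(n)=O(k\cdot3.42^k)$.*

*Proof.* By Lemma 3.2, it suffices to count the visited calls of $\mathrm{MSW_D}$.

Choose $\eta^*=\Theta(16^kn^{-2/3})$ so that $W=\{1-y\le\eta^*\}$ contains $4^k$ disjoint caps of the disk, each of measure $1/n$. Then $n\lambda(W)=\Theta(64^k)$. A *guard* is a vertex of $\operatorname{conv}(H\setminus\{p\})$ in $W$. A *stray* is a point of $Z\cap W$ that the top-level call does not skip. Let $v(G)$ and $m(G)$ count the guards and strays in $G$, and let $v$ and $m$ be their totals.

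*There are many guards.* Each nonempty cap contains a guard. The number of nonempty caps converges to a binomial variable with parameters $4^k$ and $1-1/e$. Hence $\mathbf E(1+v)^{-1/2}=O(2^{-k})$.

*There are few strays.* Let $q=(x,y)\in Z\cap W$ have scale $j$, and put $\theta=2^{-j}$ and $\eta=1-y$. Then $\theta^2\le\eta<4\theta^2$ and $|x|<\theta/2$. The caps of angular radius $\theta/4$ about $u_j^\pm$ have measure $\Omega(\eta^{3/2})$. They lie strictly above $q$ and on opposite sides of it, since $\cos(5\theta/4)>1-\theta^2$ and $\sin(3\theta/4)>\theta/2$.

Suppose that the following hold when the top-level call reaches $q$:

- (i) the first tree records no $\bot$;
- (ii) both caps contain earlier points;
- (iii) the top point has scale at most $j+4k$.

By (ii), the top point has scale at least $j$, so the side entries of scale $j$ are recorded. Their maximizers lie in the two caps. With the points of levels 1 and 2, the basis has a point in each open quadrant around $q$. Thus $q$ is skipped.

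We sum the failure probabilities over the number $r$ of predecessors. The probability that (i) fails decays exponentially in $r$, so (i) contributes $o(1)$ strays. Integrating $\sqrt\eta\,\exp(-\Omega(r\eta^{3/2}))$ over $\eta\le\eta^*$ shows that (ii) contributes
$$\sum_{r<n}O\big(\min(\lambda(W),1/r)\big)=O(k).$$
A failure of (iii) requires another point with $1-y<4^{-4k}\eta^*$. This has probability $O(64^{-k})$, so it contributes $O(1)$. Therefore $\mathbf Em=O(k)$.

*Counting calls.* If a call on $G$ is triggered in the second tree, the top point of $G$ lies in $Z$. Either it is a stray, or $G$ misses $W$. In both cases,
$$\sqrt{m(G)}+(1+v(G))^{-1/2}\ge1.\tag{5.1}$$
Fix a type consisting of $i$ levels of the first tree, possibly the top level of the list (item 2), and one level of the second tree. We bound the expected sum of each term of (5.1) over the visited calls of this type.

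Guards are never skipped, and $v(X_p)$ is uniform on $\{v(B^0),\dots,v(G)\}$. So $\mathbf E(1+v(X_p))^{-1/2}\le2(1+v(G))^{-1/2}$. By Lemma 2.3, each step along the chain at most doubles the expected sum of the second term. This gives $O(2^{i-k})$.

For the first term, Lemma 2.3 and the Cauchy–Schwarz inequality bound the expected sum after the first step by $O(\delta\sqrt{\mathbf Em})=O(k^{3/2})$. Now condition on the points and the top-level labels, which fixes the strays. By Lemma 2.3, no later step increases the expected sum. If $B^0$ has no stray, then $\mathbf E\sqrt{m(X_p)}\le\sqrt{m(G)/2}$. This applies to every call that is triggered at a level less than $k$ and has subcalls. The chain contains at least $i-1$ such calls, giving $O(k^{3/2}2^{-i/2})$.

Summing both bounds over the subsets of levels of the first tree yields
$$O\big(1.5^k+k^{3/2}(1+2^{-1/2})^k\big)=O(1.71^k).$$
There are $2^k$ choices for the set of levels in the second tree. By Lemma 2.3, appending a level does not increase the expected count, and allowing a final side trigger costs a factor $O(k)$. The types that avoid the second tree contribute $O(k2^k)$. ∎

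Dividing the two bounds, we obtain:

**THEOREM 5.1.** *For every sufficiently large $\delta$, there is a nondegenerate planar bounding problem of combinatorial dimension at most $\delta$ with $c(n)/c_D(n)\ge2^{\Omega(\delta)}$ for uniform points in the disk and all large $n$.*

## 6 Conclusion

For nondegenerate snug problems and uniform points in a ball, the best gain of the convex hull heuristic grows with the combinatorial dimension, as suggested in [5]. Its order is exactly $\delta^{4/(d-1)}$. Permanent deletion allows exponential gains, but it can remove the full factor $2^\delta$, up to polynomial terms, only in dimensions two and three.

Our bounds concern MSW with $n$ much larger than $\delta$. They do not cover the move-to-front and iterative algorithms also tested in [5]. It remains open whether a bounding volume of practical interest attains the gain of Theorem 4.1, and what the best constant in the exponent of Theorem 5.1 is.
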